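\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\HD}{HD}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{\bf Sharp comparison of probabilistic measures of non-convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The non-convexity of a set $S\subset\R^d$ can be measured by the probability $\cW$ that the midpoint of two random points of $S$ falls outside $S$. It can also be measured by the expected fraction $\cL$ of a random simplex with vertices in $S$ that lies outside $S$. We determine how much these two measures can disagree. For $d\ge2$ and every compact set of positive volume,
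\[
c\,\cW^{(d+1)/2}\log^{(d-1)/2}(e/\cW)\le \cL\le C\,\cW,
\]
with constants depending only on $d$. Both bounds are optimal, including the power of the logarithm. We also identify $\cW$ with the integral of the halfspace depth over the complement of the set, up to constants depending on $d$ and on the relative volume of the convex hull. Finally, we show that the relative distance in measure from $S$ to the convex sets is $O(\cL^{2/(3d+1)})$, and that this exponent is optimal.
\end{abstract}

\noindent{\it Keywords:} convexity measure, halfspace depth, Macbeath region, random simplex, stability

\section{Introduction}

Convexity is a common working assumption in statistics, optimization and image analysis, and one often wants to quantify how badly it fails. Each characterization of convex sets suggests a way of doing so, and many measures of non-convexity are in use. The characterizations are equivalent, so the measures vanish on essentially the same sets. This says nothing about how their values compare. For several geometric measures such comparisons are surveyed in \cite{FMMZ}. Here we deal with measures defined through random points.

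\medskip
\noindent\emph{Probabilistic measures of non-convexity.} Rahtu, Salo and Heikkil\"a \cite{RSH} proposed, as a shape descriptor, the probability that a fixed convex combination of two random points of $S$ belongs to $S$. Cholaquidis, Fraiman, Moreno and Pateiro-L\'opez \cite{CFMP} studied the estimation of $\cW(S)$, the probability that the midpoint does not belong to $S$. They also introduced $\cL(S)$, the expected fraction of a random simplex that lies outside $S$. From three families of planar sets they observed that the measures they consider are not ordered in general, and that $\cW$ and $\cL$ need not behave alike. This suggests the question that we address: \emph{what does the value of one of these two measures imply about the other?}

A question of this type has been studied for the Beer index, the probability that a whole random segment lies in $S$. Balko, Jel\'inek, Valtr and Walczak \cite{BJVW} compare that index, and its versions for simplices, with the volume of the largest convex subset of $S$. Those indices require exact containment, so a very thin cut can change them a lot. By contrast, $\cW$ and $\cL$ are continuous for the distance in measure. Random segments and random convex combinations are also used as tests of convexity, and such tests can be very weak in high dimension \cite{RV,BB}. We keep the dimension fixed.

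\medskip
\noindent\emph{Stability of convexity.} If the set of \emph{all} midpoints of $S$ has almost the same volume as $S$, then $S$ is close to its convex hull. This was quantified by Figalli and Jerison \cite{FJ}, and in sharp form by van Hintum, Spink and Tiba \cite{HST}. A small value of $\cW$ gives information only about \emph{most} pairs of points. For hypotheses of this kind there are one-dimensional results of Shao and Xu \cite{SX} and a general theorem of Shao \cite{Shao}. Combining \cite{Shao} and \cite{FJ}, one finds that a set with small $\cW$ is close to a convex set, with a very weak rate inherited from the arithmetic removal lemma. We use this qualitative fact as a first step. We do not know of any published inequality between $\cW$ and $\cL$, or of a stability estimate for $\cL$.

\medskip
\noindent\emph{Contributions of this work.} After some geometric background (Section~\ref{sec:back}) and the definitions (Section~\ref{sec:def}), we state three results (Section~\ref{sec:res}). The first is a two-sided inequality between $\cW$ and $\cL$. The second gives the order of $\cW(S)$ for each individual set in terms of Tukey's halfspace depth. The third is a stability estimate for $\cL$. None of them needs any regularity of $S$. We then construct sets showing that the inequalities are optimal (Section~\ref{sec:ex}), and end with some open questions (Section~\ref{sec:con}). The proofs are collected in Appendix A.

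\section{Some geometric background}\label{sec:back}

\noindent\textit{Some notation.} Unless otherwise stated, $d\ge2$. We write $|A|$ for the Lebesgue measure of $A$, $\#A$ for its cardinality, $\mathring A$ for its interior and $\co(A)$ for its convex hull. The Euclidean norm is $\|\cdot\|$ and $B(x,r)$ is the closed ball. Halfspaces are closed. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. We write $u\lesssim v$ for $u\le Cv$, and $u\asymp v$ for $u\lesssim v\lesssim u$.

\medskip
\noindent\textit{Convex bodies.} Let $K$ be a convex body, that is, a compact convex set with non-empty interior.

\begin{definition}
A \emph{cap} of $K$ is its intersection with a halfspace. For $y\in K$ and $x\in\R^d$ we put
\[
M_y=(K-y)\cap(y-K),\quad m(y)=|M_y|,\qquad V_x=\co(K\cup\{x\})\setminus K,\quad v(x)=|V_x|.
\]
The set $y+M_y$ is the \emph{Macbeath region} of $y$. We call $V_x$ the \emph{hat} with apex $x$.
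\end{definition}

The use of Macbeath regions to study caps goes back to \cite{ELR,BL}. The sublevel sets of $v$ are the illumination bodies of Werner \cite{Wer}. We need one classical estimate.

\begin{theorem}[B\'ar\'any and Larman \cite{BL}]\label{th:BL}
For every convex body $K$ and every $t>0$, the union of the caps of volume at most $t|K|$ has volume at most $Ct^{2/(d+1)}|K|$.
\end{theorem}

\noindent\textit{Sumsets.} The next statement is Theorem 1.1 of \cite{Shao} for two equal sets, after intersecting the two subsets that it provides. The one after it is the qualitative content of Theorem 1.2 of \cite{FJ}.

\begin{theorem}[Shao]\label{th:Shao}
For all $\Lambda\ge1$ and $\gamma\in(0,1/2)$ there is $\delta>0$ with the following property. Let $A\subset\mathbb Z^d$ be finite, and let $\Gamma\subset A\times A$ satisfy $\#\Gamma\ge(1-\delta)(\#A)^2$ and $\#\{a+b:(a,b)\in\Gamma\}\le\Lambda\#A$. Then some $A_1\subset A$ has $\#A_1\ge(1-2\gamma)\#A$ and $\#(A_1+A_1)\le(\Lambda+\gamma)\#A$.
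\end{theorem}

\begin{theorem}[Figalli and Jerison]\label{th:FJ}
For every $\eps>0$ there is $\gamma=\gamma(d,\eps)>0$ such that every measurable $E\subset\R^d$ with $0<|E|<\infty$ and $|\frac12(E+E)|\le(1+\gamma)|E|$ satisfies $|\co(E)\setminus E|\le\eps|E|$.
\end{theorem}

\section{Measures of non-convexity of sets}\label{sec:def}

Throughout, $S\subset\R^d$ is compact with $|S|>0$, and $X,X_0,X_1,\dots$ are independent and uniform on $S$. For $1\le k\le d$ let $Z_k=\sum_{i=0}^k\lambda_iX_i$, where $(\lambda_0,\dots,\lambda_k)$ is uniform on the standard simplex and independent of the $X_i$. The first three measures below are taken from \cite{CFMP}.

\begin{enumerate}
\item The midpoint measure is $\cW(S)=\cW_{1/2}(S)$, where
\[
\cW_t(S)=\Pp\big((1-t)X_0+tX_1\notin S\big),\qquad 0\le t\le1.
\]
The numbers $1-\cW_t(S)$ are the descriptors of \cite{RSH}.
\item With $\Delta=\co\{X_0,\dots,X_d\}$, the simplex measure is
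\[
\cL(S)=\E\,\frac{|\Delta\setminus S|}{|\Delta|}=\Pp(Z_d\notin S).
\]
\item The relative volume missing from the convex hull is $\cM(S)=|\co(S)\setminus S|/|\co(S)|$.
\item The relative distance to the convex sets is $\cA(S)=\inf\{|S\triangle Q|/|S|: Q\text{ convex}\}$.
\item Let $\HD(y)=\inf\{\Pp(X\in H):H\ni y\text{ a halfspace}\}$ be the halfspace depth \cite{Tuk,NSW}. The total depth of the complement is
\[
\cT(S)=\frac1{|S|}\int_{S^c}\HD(y)\,dy.
\]
Only the points of $\co(S)\setminus S$ contribute to this integral.
\end{enumerate}
All five are invariant under invertible affine maps. We omit the argument $S$ when it is clear.

\subsection{Why is the comparison delicate?}

Whether a point is reached by a random convex combination depends strongly on the weights, especially near the boundary. Two examples show that a linear bound in terms of $\cW$ cannot be taken for granted.

First let $d=1$ and $S=[0,\eps]\cup[2\eps,1]$. Then $\cW\asymp\eps^2$, whereas
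\[
\cL\asymp\int_0^\eps\!\int_{2\eps}^1\frac{\eps}{x'-x}\,dx'\,dx\asymp\eps^2\log(1/\eps).
\]
So on the line $\cL/\cW$ is unbounded.

Now let $d\ge2$ and remove a small cube near a corner: $S=[0,1]^d\setminus(\eps,2\eps)^d$. We check in Appendix A that, for small $\eps$,
\begin{equation}\label{corner}
\cW\lesssim\eps^{2d},\qquad \Pp(Z_k\notin S)\gtrsim\eps^{d+k}.
\end{equation}
So the analogue of $\cL$ for segments, or for simplices of any dimension $k<d$, is not bounded by a multiple of $\cW$ either. We shall see that the linear bound holds exactly in the remaining case $k=d\ge2$.

\section{Comparison of the measures and theoretical results}\label{sec:res}

\subsection{Comparison of $\cW(S)$ and $\cL(S)$}

\begin{theorem}\label{th:main}
Let $d\ge2$. For every compact $S\subset\R^d$ of positive volume,
\begin{equation}\label{main}
c\,\cW(S)^{\frac{d+1}2}\Big(\log\frac e{\cW(S)}\Big)^{\frac{d-1}2}\le\cL(S)\le C\,\cW(S),
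\end{equation}
where the left side is $0$ if $\cW(S)=0$. Both bounds are optimal: for every sufficiently small $w>0$ there are compact sets $S_1,S_2$ with $\cW(S_1)\asymp\cW(S_2)\asymp w$ and
\[
\cL(S_1)\asymp w^{\frac{d+1}2}\big(\log(e/w)\big)^{\frac{d-1}2},\qquad \cL(S_2)\asymp w .
\]
\end{theorem}

\begin{remark}
Suppose that we look for a certificate of non-convexity by drawing points until one falls outside $S$. The expected number of draws is $1/\cW$ with midpoints and $1/\cL$ with points of random simplices. By \eqref{main}, simplices never save more than a constant factor, and they can be polynomially slower. In the plane the range is $\cW^{3/2}\sqrt{\log(e/\cW)}\lesssim\cL\lesssim\cW$.
\end{remark}

\subsection{$\cW(S)$ and the halfspace depth}

A point outside $S$ can have large depth and not be the midpoint of any two points of $S$; think of the centre of a triangle with small discs at its vertices. The next theorem shows that after integration over $S^c$ this discrepancy costs only a bounded factor.

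\begin{theorem}\label{th:depth}
Let $d\ge2$. For every compact $S\subset\R^d$ of positive volume,
\[
c\,(1-\cM(S))\,\cT(S)\le\cW(S)\le2^{d+1}\cT(S).
\]
Moreover, $\cW_t(S)\le C\min(t,1-t)^{-d}\,\cW(S)$ for every $t\in(0,1)$.
\end{theorem}

\begin{remark}
The factor $1-\cM$ is needed. Let $S=B(0,1)\cup B(x,r)$ with $r\le1$ and $\|x\|\ge3$. Then $\cW\lesssim r^d$ and $1-\cM\asymp1/\|x\|$. On the other hand $\HD\gtrsim r^d$ on $\co(B(0,1/2)\cup\{x\})$, so $\cT\gtrsim r^d\|x\|$.
\end{remark}

\subsection{Stability of $\cL(S)$}

Proposition 1 of \cite{CFMP} states that $\cL$ vanishes only on sets that are convex up to a null set. Its sharp quantitative form is the following.

\begin{theorem}\label{th:stab}
Let $d\ge2$. For every compact $S\subset\R^d$ of positive volume,
\[
\cL(S)\ge c\,\cA(S)^{\frac{3d+1}2}.
\]
For every sufficiently small $\eps>0$ there is a compact set with $\cA\asymp\eps$ and $\cL\asymp\eps^{(3d+1)/2}$.
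\end{theorem}

The three theorems rest on one construction. We fit to $S$ a convex body $K$ that maximizes $\eta|K|-|K\setminus S|$, for a small fixed $\eta$. Maximality forces $S$ to fill almost all of every cap of $K$, however small, and to miss a fixed proportion of every hat with apex in $S$. The first property controls $K\setminus S$ and the second controls $S\setminus K$.

\section{Extremal sets}\label{sec:ex}

The upper bound in \eqref{main} is attained, up to a constant, by a cube with a small central hole. In the plane this is the family $A_1(t)$ of \cite{CFMP}.

\begin{proposition}\label{pr:hole}
For $0<t\le1/20$, the set $[-1,1]^d\setminus(-t,t)^d$ has $\cL\asymp\cW\asymp t^d$.
\end{proposition}

The two lower bounds are attained by a ball covered with shallow dents. Let $0<r\le1/10$ and $0<\eps\le r^2$. Take a maximal family of unit vectors $u_1,\dots,u_n$ at mutual distances at least $5r$, so that $n\asymp r^{1-d}$. Let $\pi_j$ be the orthogonal projection onto $u_j^\perp$, and put
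\[
s_j(x)=\sqrt{1-r^2}-\langle x,u_j\rangle,\qquad \psi_j(x)=s_j(x)+\frac\eps r\|\pi_jx\|,
\]
\[
S_{r,\eps}=\{x\in B(0,1):\psi_j(x)\ge\eps\text{ for }j=1,\dots,n\}.
\]
In words, we cut $n$ flat faces of radius $r$ on the ball and carve a cone of depth $\eps$ into each face.

\begin{proposition}\label{pr:dents}
The set $S_{r,\eps}$ satisfies
\[
\cA\asymp\eps,\qquad \cW\asymp\eps^2r^{d-1},\qquad \cL\lesssim\eps^{d+1}r^{d-1}\big(1+r^{d-1}\log(1/\eps)\big)^{d-1}.
\]
\end{proposition}

The choice $r=\sqrt\eps$ gives $\cL\lesssim\eps^{(3d+1)/2}$, which matches the bound of Theorem~\ref{th:stab}. The choice $r^{d-1}=1/\log(1/\eps)$ is admissible for small $\eps$ and gives
\[
\cW\asymp\frac{\eps^2}{\log(1/\eps)},\qquad \cL\lesssim\cW\,\eps^{d-1}\asymp\cW\,\big(\cW\log(e/\cW)\big)^{(d-1)/2},
\]
which matches the lower bound in \eqref{main}. Thus the largest possible disagreement between $\cW$ and $\cL$ occurs for a ball with about $\log(1/\cW)$ dents.

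\section{Concluding remarks}\label{sec:con}

We have found, up to dimensional constants, the smallest and the largest value of $\cL$ compatible with a given order of magnitude of $\cW$. The constants given by the proof are poor, partly because Theorem~\ref{th:Shao} is used once, with a fixed accuracy. The best constant in $\cL\le C\,\cW$ remains open, even in the plane. Our inequalities are informative for nearly convex sets. Comparing $1-\cL$ with $1-\cW$ for very non-convex sets is a different problem, which we have not considered.

\section*{Appendix A}

\subsection*{A.1\quad Two lemmas on convex bodies}

The inclusions in the first lemma are a version of the standard comparison between caps and Macbeath regions \cite{ELR,BL}.

\begin{lemma}\label{le:cap}
Let $K$ be a convex body and $y\in\mathring K$. There is $p\in\R^d$ such that the caps $K_s=\{x\in K:\langle x-y,p\rangle\ge-s\}$ satisfy
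\[
y+M_y\subset K_1,\qquad K_s\subset y+2d(1+s)M_y\ \ (s\ge0),\qquad |K_s|\ge2^{-d}\min\{|K|,s\,m(y)\}\ \ (s\ge1).
\]
In particular, some halfspace $H\ni y$ has $|K\cap H|\le(2d)^dm(y)$.
\end{lemma}

\begin{proof}
Let $y=0$ and let $K^*$ be the polar body. By John's theorem $p+\mathcal E\subset K^*\subset p+d\mathcal E$ for some $p$ and some ellipsoid $\mathcal E$ centred at $0$. Since $0\in K^*$, we have $K^*\subset2d\mathcal E$. Every $x\in K$ satisfies
\[
\langle x,p\rangle+\max_{q\in\mathcal E}|\langle x,q\rangle|\le1 .
\]
If $x\in M_0$, this inequality for $-x$ shows that $x\in K_1$. If $x\in K_s$, it gives $|\langle x,q\rangle|\le2d(1+s)$ for all $q\in K^*$, that is, $x\in2d(1+s)M_0$. The last assertion of the lemma is the case $s=0$; if $p=0$, any halfspace will do.

The volume bound is trivial if $p=0$. Otherwise let $[t_0-\ell,t_0]$ be the range of $\langle\cdot,p\rangle$ on $K$, so that $0<t_0\le1$. Let $A(t)$ be the $(d-1)$-volume of the section at level $t_0-t$. If $t_0+s\ge\ell/2$, then $K_s$ contains a translate of $K/2$. Suppose $t_0+s<\ell/2$. For $0\le t\le t'\le\ell/2$ we have $A(t')\ge2^{1-d}A(t)$, as one sees by joining the section to a point of $K$ at level $t_0-\ell$. Rescaling the integral of $A$ gives
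\[
|K_s|\ge2^{1-d}\,\frac{t_0+s}{t_0+1}\,|K_1|\ge2^{-d}s\,m(0).\qedhere
\]
\end{proof}

For $x\notin K$, let $\Theta$ be the set of unit vectors $\theta$ such that the ray from $x$ in direction $\theta$ meets $K$. Write the intersection as $\{x+s\theta:a(\theta)\le s\le b(\theta)\}$. Then
\[
V_x=\{x+s\theta:\theta\in\Theta,\ 0\le s<a(\theta)\}.
\]
The next lemma says that little of the hat lies on rays that only graze $K$.

\begin{lemma}\label{le:hat}
For $0<\delta<1/2$, the part of $V_x$ on the rays with $b<(1+\delta)a$ has measure at most $4d^2\delta\,v(x)(1+v(x)/|K|)$.
\end{lemma}

\begin{proof}
Let $x=0$, $|K|=1$ and $v=v(x)$. Then $\frac1d\int_\Theta a^d=v$ and $\frac1d\int_\Theta b^d=1+v$. For $0<t\le1$ put
\[
G(t)=|K\cap tK|=\frac1d\int_\Theta(t^db^d-a^d)_+ .
\]
Since $b>a$ almost everywhere on $\Theta$, the left derivative of $G$ at $1$ is $d(1+v)$. The set $\{(t,y):0<t\le1,\ y\in K\cap tK\}$ is convex. By the Brunn--Minkowski inequality, $G^{1/d}$ is therefore concave on the interval where $G>0$. Hence $G(1-\tau)\le(1-(1+v)\tau)_+^d$.

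Let $\phi(s)=(1-s)_+^d-1+ds$, so that $\phi(s)\ge0$ and $0\le\phi'(s)\le d^2s$ for $s\ge0$. With $t=1-\tau$,
\[
\frac1d\int_\Theta(a^d-t^db^d)_+=G(t)-t^d(1+v)+v\le\phi((1+v)\tau)-(1+v)\phi(\tau)\le d^2\tau^2v(1+v).
\]
Take $\tau=2\delta$. If $b<(1+\delta)a$, then $tb\le(1-\delta)a$, so the integrand on the left is at least $\delta a^d$.
\end{proof}

\subsection*{A.2\quad Densities of random convex combinations}

Let $U_1,U_2,\dots$ be uniform on $[0,1]$, independent of each other and of the $X_i$. Put
\[
\xi_i(y)=U_i(X_i-y),\qquad q_k(y)=\Pp\Big(y-\sum_{i=1}^k\xi_i(y)\in S\Big).
\]
To compute the density $f_k$ of $Z_k$ we may assume, by symmetry, that $\lambda_0$ is the largest weight. The substitution $\lambda_i=u_i\lambda_0$, with $\lambda_0=(1+\sum_{i=1}^k u_i)^{-1}$ and $u\in[0,1]^k$, has Jacobian $\lambda_0^{k+1}$. The equation $Z_k=y$ becomes $X_0=y-\sum u_i(X_i-y)$. Therefore
\begin{equation}\label{dens}
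f_k(y)=\frac{(k+1)!}{|S|}\,\E\Big[\Big(1+\sum_{i=1}^kU_i\Big)^{d-k-1}\I_S\Big(y-\sum_{i=1}^k\xi_i(y)\Big)\Big]\asymp\frac{q_k(y)}{|S|}.
\end{equation}
Also, $Z_d$ has the law of $(1-\tau)X+\tau Z_{d-1}$, where the three variables are independent and $\tau$ has density $d\,t^{d-1}$ on $[0,1]$. So for $|S|=1$,
\begin{equation}\label{split}
\cL=d\int_0^1t^{d-1}\int f_{d-1}(z)\,\big|\{x\in S:(1-t)x+tz\notin S\}\big|\,dz\,dt .
\end{equation}

\begin{lemma}\label{le:up}
Let $|S|=1$, $S_0=S\cap B(0,R)$ and $T(y)=\inf_{H\ni y}|S_0\cap H|$, the infimum being over halfspaces. For $0<t<1$,
\[
\cW_t\le2|S\setminus S_0|+\big(t^{-d}+(1-t)^{-d}\big)\int_{S^c}T,\qquad
\cL\le(d+1)|S\setminus S_0|+C_R\int_{S^c}T,
\]
where $C_R$ depends only on $d$ and $R$.
\end{lemma}

\begin{proof}
If $y=(1-t)x_0+tx_1$ lies in $H$, then so does $x_0$ or $x_1$. Hence, on the event $\{X_0,X_1\in S_0\}$, the density of $(1-t)X_0+tX_1$ at $y$ is at most $(t^{-d}+(1-t)^{-d})|S_0\cap H|$. This proves the first bound.

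On the event $\{X_0,\dots,X_d\in S_0\}$, the density of $Z_d$ vanishes outside $B(0,R)$. By the computation leading to \eqref{dens}, it is at most a constant times
\[
P(y)=\Pp\Big(X_1,\dots,X_d\in S_0,\ \ y-\sum_{i=1}^d\xi_i(y)\in S_0\Big).
\]
It suffices to prove $P(y)\le C_R|S_0\cap H|$ for $y\in B(0,R)$ and $H=\{x:\langle x-y,\theta\rangle\le0\}$, $\|\theta\|=1$.

The probability that one of $X_1,\dots,X_d$ lies in $S_0\cap H$ is at most $d|S_0\cap H|$. On the event $\{X_i\in S_0\setminus H\}$, the vector $\xi_i(y)$ has density at most
\[
\I_{\{\langle z,\theta\rangle>0\}}\int_{\|z\|/(2R)}^\infty u^{-d}\,du=C_R\,\omega(z),\qquad \omega(z)=\|z\|^{1-d}\,\I_{\{\langle z,\theta\rangle>0\}} .
\]
If all the $X_i$ lie outside $H$, then $y-\sum\xi_i(y)\in H$. Thus
\[
P(y)\le\big(d+C_R\|\omega^{*d}\|_\infty\big)|S_0\cap H|,
\]
and it remains to see that the convolution power $\omega^{*d}$ is bounded.

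For $\alpha,\alpha'>0$ with $\alpha+\alpha'<d$, the convolution of $\|z\|^{\alpha-d}$ and $\|z\|^{\alpha'-d}$ is a finite multiple of $\|z\|^{\alpha+\alpha'-d}$. Hence $\omega^{*(d-1)}(z)\lesssim\|z\|^{-1}\I_{\{\langle z,\theta\rangle>0\}}$, and
\[
\omega^{*d}(z)\lesssim\int_{\{0<\langle u,\theta\rangle<\|z\|\}}\|u\|^{1-d}\|z-u\|^{-1}\,du .
\]
The integral is invariant under scaling, so let $\|z\|=1$. Its part over $\|u\|\le2$ is bounded, since both singularities are integrable when $d\ge2$. For $\|u\|>2$ the integrand is at most $2\|u\|^{-d}$, which is integrable at infinity over a slab of width one.
\end{proof}

Taking $t=1/2$ and $R$ so large that $S_0=S$, we obtain for every $S$
\begin{equation}\label{easy}
\cW\le2^{d+1}\cT .
\end{equation}

\subsection*{A.3\quad A convex body fitted to $S$}

In Sections A.3--A.5 we assume $|S|=1$. Put
\[
\eta=\tfrac14(16d)^{-d},\qquad F(Q)=\eta|Q|-|Q\setminus S| .
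\]
By Blaschke's selection theorem, $F$ attains its maximum over the compact convex subsets of $\co(S)$. Let $K$ be a maximizer.

\begin{lemma}\label{le:start}
There is $\eps_0=\eps_0(d)>0$ such that $\min(\cW,\cL)\le\eps_0$ implies $F(K)\ge c$.
\end{lemma}

\begin{proof}
Suppose first that $\cL$ is small. Consider the $d+2$ simplices spanned by $d+1$ of the points $X_0,\dots,X_{d+1}$. If $\Delta$ is the largest, the barycentric coordinates of $X_{d+1}$ with respect to $\Delta$ lie in $[-1,1]$. This confines $X_{d+1}$ to a set of volume at most $2^dd!\,|\Delta|$. So all $d+2$ volumes are at most $c_0$ with probability at most $(d+2)2^dd!\,c_0$. Choose $c_0$ to make this number $1/2$. Then $\Pp(|\Delta|>c_0)\ge1/(2d+4)$. By Markov's inequality, $\Pp(|\Delta\setminus S|>\eta|\Delta|/2)\le2\cL/\eta$. If $\cL$ is small enough, some simplex therefore has $F(\Delta)\ge c_0\eta/2$.

Now let $\gamma>0$ be small, take $\delta$ from Theorem~\ref{th:Shao} with $\Lambda=2^d$, and suppose $\cW(S)<\delta$. Since $\cW$ is continuous for the distance in measure, there is a finite union $S'$ of half-open dyadic cubes with $|S\triangle S'|\le\gamma$ and $\cW(S')<\delta$. For large $n$ write $2^nS'=A+[0,1)^d$ with $A\subset\mathbb Z^d$, and let
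\[
\Gamma=\{(a,b)\in A\times A:(a+b)/2\in2^nS'\}.
\]
By convergence of Riemann sums, $\#\Gamma/(\#A)^2\to1-\cW(S')>1-\delta$. The sums $a+b$ with $(a,b)\in\Gamma$ lie in $2^{n+1}S'\cap\mathbb Z^d$, which has $2^d\#A$ points. So Theorem~\ref{th:Shao} applies for large $n$ and gives a set $A_1$.

We return to $\R^d$ as in Lemma 5.4 of \cite{Shao}. Let $A_2=\{a:a+\{0,1\}^d\subset A_1\}$ and $E=2^{-n}(A_2+[0,1)^d)\subset S'$. For large $n$,
\[
\#A_2\ge(1-2^{d+2}\gamma)\#A,\qquad E+E\subset2^{-n}\big(A_1+A_1+[0,1)^d\big).
\]
Hence $|S\triangle E|\le C\gamma$ and $|\frac12(E+E)|\le(1+C\gamma)|E|$. By Theorem~\ref{th:FJ} we can fix $\gamma=\gamma(d)$ so that the closed convex hull $Q$ of $E$ satisfies $|S\triangle Q|\le\eta/4$. Then $F(Q\cap\co(S))\ge\eta(1-\eta/4)-\eta/4\ge\eta/2$.
\end{proof}

If $\min(\cW,\cL)>\eps_0$, the inequalities of Section~\ref{sec:res} other than \eqref{easy} are trivial. Indeed, $\cW_t$, $\cL$, $\cA$, $(1-\cM)\cT$ and $\cW\log(e/\cW)$ are all at most $1$. \emph{Until the end of Section A.5 we assume $\min(\cW,\cL)\le\eps_0$.}

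Lemma~\ref{le:start} gives $c\le|K\cap S|\le|K|\le2$. By John's theorem, after a volume-preserving affine map,
\[
B(0,r_0)\subset K\subset B(0,dr_0),\qquad r_0\asymp1 .
\]
From now on $M_y,m,V_x,v$ refer to this body. Removing a cap or adding a hat does not increase $F$. Therefore
\begin{align}
|Q\setminus S|&\le\eta|Q| &&\text{for every cap $Q$ of $K$},\label{caps}\\
|V_x\setminus S|&\ge\eta\,v(x) &&\text{for every $x\in S$}.\label{hats}
\end{align}
Applying \eqref{caps} to the cap $K_1$ of Lemma~\ref{le:cap}, we get
\begin{equation}\label{mac}
|(y+M_y)\setminus S|\le\eta(4d)^dm(y)=4^{-d-1}m(y),\qquad y\in\mathring K .
\end{equation}

We also need that, for each dyadic rational $t\in[0,1]$,
\begin{equation}\label{dyadic}
\cW_t\le C_t\cW,
\end{equation}
with $C_t$ depending only on $t$ and $d$. To see this, put $Y_t=(1-t)X_0+tX_1$. For $s\ne t$ the pair $(Y_s,Y_t)$ has density at most $|s-t|^{-d}$, and its midpoint is $Y_{(s+t)/2}$. So $\cW_{(s+t)/2}\le\cW_s+\cW_t+|s-t|^{-d}\cW$. Since $\cW_0=\cW_1=0$, \eqref{dyadic} follows by induction. We use it only for a finite set of values of $t$ that depends on $d$.

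\begin{lemma}\label{le:far}
There is $R=R(d)$ such that $S_0=S\cap B(0,R)$ satisfies $|S\setminus S_0|\lesssim\min(\cW,\cL)$.
\end{lemma}

\begin{proof}
Fix a power of two $n=n(d)$ with $n2^{-d}|K\cap S|\ge2$, and put $t_j=1/2+j/(2n)$ for $1\le j\le n$. If $\|x\|>4ndr_0$, the sets $(1-t_j)x+t_j(K\cap S)$ are disjoint. Their union has measure at least $2$, of which at least $1$ lies outside $S$. Hence
\[
\sum_j|\{z\in S:(1-t_j)x+t_jz\notin S\}|\ge1 .
\]
For $R\ge4ndr_0$, integration over $x\in S\setminus S_0$ gives $|S\setminus S_0|\le\sum_j\cW_{t_j}\lesssim\cW$.

Next consider $(1-\tau)x+\tau Z_{d-1}$, with $\tau$ as in \eqref{split}. The event $\{\tau\ge1/2,\ Z_{d-1}\in K\}$ has probability at least $|K\cap S|^d/2\ge c$. By \eqref{dens}, $f_{d-1}\le C$. So on this event the density of $(1-\tau)x+\tau Z_{d-1}$ at any point $y$ is at most
\[
C\,|\{t:\|y-(1-t)x\|\le dr_0\}|\le C/\|x\| .
\]
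Thus $\Pp((1-\tau)x+\tau Z_{d-1}\notin S)\ge c-C/\|x\|\ge c/2$ for $\|x\|>R$, if $R$ is large. Integration over $x\in S\setminus S_0$ gives $|S\setminus S_0|\lesssim\cL$.
\end{proof}

We fix this $R$, and the corresponding $S_0$ and $T$. The next lemma is the main step. It pairs each point of $S_0\setminus K$ with many points of $K$ that witness non-convexity, in such a way that no point of $K$ is used too often.

\begin{lemma}\label{le:key}
There is a power of two $N=N(d)$ with the following property. For $1/N\le t\le1$ let
\[
E_t=\big\{(x,z)\in S_0\times K:\ x\in z+NM_z,\ \ m(z)\le2^{d+1}v(x),\ \ (1-t)x+tz\notin S\big\}.
\]
Let $\nu$ be either the Lebesgue measure on $[1/N,1]$ or the uniform probability on $\{1/N,2/N,\dots,1\}$. Then, for every $x\in S_0\setminus K$,
\begin{equation}\label{key}
\int|\{z:(x,z)\in E_t\}|\,\nu(dt)\ge\frac{\eta}{2N}\,v(x).
\end{equation}
Moreover, for every $z\in K$ and every $t$,
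\begin{equation}\label{fibre}
|\{x:(x,z)\in E_t\}|\le N^dm(z).
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{fibre} is immediate from the definition. For \eqref{key}, note that $v(x)/|K|\le C$ on $B(0,R)$. Move the origin to $x$ and put
\[
G=\{r\theta:\ \theta\in\Theta,\ \ b(\theta)\ge(1+3\delta)a(\theta),\ \ \delta a(\theta)\le r<a(\theta)\}\subset V_x .
\]
By Lemma~\ref{le:hat}, $|V_x\setminus G|\le(C\delta+\delta^d)v(x)$. Fix $\delta=\delta(d)\le1/8$ so that this is at most $\eta v(x)/2$. By \eqref{hats}, $|G\setminus S|\ge\eta v(x)/2$. Let $N\ge2/\delta^2$ be a power of two.

Take $y=r\theta\in G\setminus S$, write $a=a(\theta)$, and let $z=s\theta$ with $(1+\delta)a\le s\le(1+2\delta)a$. We check that $(x,z)\in E_{r/s}$.
\begin{itemize}
\item Both points $z\pm\delta a\theta$ lie in $K$, and $\|z\|\le2a$. Hence $x=0\in z+(2/\delta)M_z\subset z+NM_z$.
\item The set $\frac12(z+M_z)$ lies in $\co(K\cup\{x\})$ and is symmetric about $z/2\notin K$. Of two points symmetric about $z/2$, at most one is in $K$. Hence $v(x)\ge2^{-d-1}m(z)$.
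\item Finally, $(r/s)z=y\notin S$.
\end{itemize}
As $s$ varies, $t=r/s$ covers a closed subinterval of $[\delta/2,1]$ of length
\[
\frac ra\cdot\frac{\delta}{(1+\delta)(1+2\delta)}\ge\frac{\delta^2}2\ge\frac1N .
\]
This interval has $\nu$-measure at least $1/N$. Substituting $z=y/t$, for which $dz\ge dy$, we see that the left side of \eqref{key} is at least $|G\setminus S|/N$.
\end{proof}

\subsection*{A.4\quad The order of $\cW$}

\begin{proposition}\label{pr:J}
Let
\[
J=|S\setminus S_0|+\int_{K\setminus S}m+\int_{S_0}v .
\]
Then $\cW\asymp J$ and $\int_{S^c}T\lesssim J$.
\end{proposition}

\begin{proof}
We first show $J\lesssim\cW$. The first term is handled by Lemma~\ref{le:far}. The midpoint of $X_0$ and $X_1$ has density $2^d|S\cap(2y-S)|$. By \eqref{mac} this is at least $m(y)$ for $y\in\mathring K$, so $\int_{K\setminus S}m\le\cW$. Splitting $E_t$ according to whether $z\in S$, and using \eqref{fibre}, we get
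\[
|E_t|\le\cW_t+N^d\int_{K\setminus S}m .
\]
Integrating \eqref{key} over $x$, with the discrete $\nu$, and using \eqref{dyadic} gives $\int_{S_0}v\lesssim\cW$.

We now bound the integral of $T$ over $K\setminus S$. For $y\in\mathring K$, take $H\ni y$ with $|K\cap H|\le(2d)^dm(y)$. If $x\in H$, the point $(x+y)/2$ lies either in $K\cap H$ or in $V_x$. Hence
\[
T(y)\le(4d)^dm(y)+|\{x\in S_0:(x+y)/2\in V_x\}|,
\]
and by Fubini's theorem
\[
\int_{K\setminus S}T\le(4d)^d\int_{K\setminus S}m+2^d\int_{S_0}v .
\]

Outside $K$, write $y=sw$ with $w\in\partial K$ and $s>1$. Let $n=n(w)$ be the outer unit normal, defined for almost every $w$. Then $dy=s^{d-1}\langle w,n\rangle\,ds\,dw$, where $dw$ is the surface measure. Also,
\[
T(sw)\le|\{x\in S_0:\langle x,n\rangle\ge s\langle w,n\rangle\}|,
\]
and the right side vanishes for $s>R/r_0$. Therefore
\[
\int_{K^c}T\le(R/r_0)^{d-1}\int_{S_0}\int_{\partial K}\langle x-w,n\rangle_+\,dw\,dx=d\,(R/r_0)^{d-1}\int_{S_0}v .
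\]
The last equality computes $v(x)$ as the volume of the cone with apex $x$ over the part of $\partial K$ visible from $x$. This proves $\int_{S^c}T\lesssim J$. Lemma~\ref{le:up} then gives $\cW\lesssim J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:depth} and of the upper bound in Theorem~\ref{th:main}]
Lemma~\ref{le:up} and Proposition~\ref{pr:J} give $\cL\lesssim\cW$ and $\cW_t\lesssim\min(t,1-t)^{-d}\cW$. The depth satisfies $\HD\le T+|S\setminus S_0|$ and vanishes outside $\co(S)$. Since $|\co(S)|=1/(1-\cM)\ge1$,
\[
\cT\le\int_{S^c}T+|S\setminus S_0|\,|\co(S)|\lesssim\frac{\cW}{1-\cM}.
\]
The remaining inequality is \eqref{easy}.
\end{proof}

\subsection*{A.5\quad Lower bounds for $\cL$}

For $y\in\mathring K$, let $h(y)$ be the distance from $y$ to $\partial K$, and put
\[
g(y)=h(y)+m(y)\log\frac{2e}{m(y)} .
\]
We encode both $K\setminus S$ and $S\setminus K$ in one bounded function on $K$.

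\begin{proposition}\label{pr:sigma}
There is a measurable function $\sigma:\mathring K\to[0,C]$ such that
\[
\int_K\sigma\gtrsim\cA,\qquad \int_K\sigma\,m\gtrsim\cW,\qquad \int_K\sigma\,m\,g^{d-1}\lesssim\cL .
\]
\end{proposition}

\begin{proof}
Define
\[
\rho(z)=\int_{1/N}^1|\{x:(x,z)\in E_t\}|\,dt,\qquad \sigma(z)=|S\setminus S_0|+\I_{S^c}(z)+\frac{\rho(z)}{m(z)} .
\]
By \eqref{fibre}, $\rho\le N^dm$, so $\sigma$ is bounded. By \eqref{key} with the Lebesgue measure, $\int_K\rho\gtrsim\int_{S_0}v$. Since $m(z)\le2^{d+1}v(x)$ on $E_t$, \eqref{key} also gives $\int_K\rho/m\gtrsim|S_0\setminus K|$. Moreover $|K|\asymp1$ and $\int_Km=2^{-d}|K|^2\asymp1$. Hence $\int_K\sigma\gtrsim|S\triangle K|\ge\cA$ and $\int_K\sigma m\gtrsim J\gtrsim\cW$.

For the third inequality put $\kappa=1/(4d^2)$ and
\[
\beta(y)=\Pp\big(\xi_1(y)\in\kappa M_y\big),\qquad \bar\beta(y)=\Pp\big(\xi_1(y)\in\tfrac1{2d}M_y\big)\ge\beta(y).
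\]

\emph{Step 1: $\beta\gtrsim g$.} We have $B(0,h(y))\subset M_y$. So $\xi_1(y)\in\kappa M_y$ whenever $X_1\in K$ and $U_1\le\kappa h(y)/(2dr_0)$. This gives $\beta\gtrsim h$. Next,
\[
\beta(y)=\int_0^1\big|S\cap\big(y+(\kappa/u)M_y\big)\big|\,du .
\]
Substitute $\kappa/u=2d(1+s)$ and keep only $s\ge1$. By Lemma~\ref{le:cap} and \eqref{caps},
\[
\beta(y)\gtrsim\int_1^\infty|K_s|\,\frac{ds}{s^2}\gtrsim\int_1^\infty\min\{|K|,s\,m(y)\}\,\frac{ds}{s^2}=m(y)\log\frac{e|K|}{m(y)} .
\]
Since $m(y)\le|K|$ and $c\le|K|\le2$, the last logarithm is comparable to $\log(2e/m(y))$.

\emph{Step 2: $\int_{K\setminus S}m\,\bar\beta^{d-1}\lesssim\cL$.} Let $y\in\mathring K$. With probability $\bar\beta(y)^{d-1}/4$ we have $U_1\in[1/4,1/2]$ and $\xi_i(y)\in\frac1{2d}M_y$ for $2\le i\le d$. Fix such values. Then the map
\[
x\mapsto y-U_1(x-y)-\sum_{i=2}^d\xi_i(y)
\]
sends $y+M_y$ into itself and multiplies volumes by at least $4^{-d}$. By \eqref{mac}, both $x$ and its image lie in $S$ for all $x\in y+M_y$ outside a set of measure at most $(1+4^d)4^{-d-1}m(y)\le m(y)/2$. Hence $q_d(y)\ge m(y)\bar\beta(y)^{d-1}/8$. Integrate over $K\setminus S$ and use \eqref{dens}.

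\emph{Step 3: $\int_K\rho\,\beta^{d-1}\lesssim\cL$.} Put $y(z)=z-\sum_{i=1}^{d-1}\xi_i(z)$. Let $\Omega_z$ be the event that $y(z)\notin S$ and $\xi_i(z)\in\kappa M_z$ for all $i\le d-1$. Then $\beta(z)^{d-1}\le q_{d-1}(z)+\Pp(\Omega_z)$, so
\begin{equation}\label{two}
\int_K\rho\,\beta^{d-1}\le\int_K\rho\,q_{d-1}+N^d\,\E\int_Km(z)\,\I_{\Omega_z}\,dz .
\end{equation}
The first term is $\lesssim\cL$ by \eqref{dens} and \eqref{split}.

On $\Omega_z$, the point $y=y(z)$ lies in $z+(d-1)\kappa M_z\subset z+\frac12M_z$. Hence $y\in K\setminus S$ and $\frac12M_z\subset M_y$. It follows that $m(z)\le2^dm(y)$ and, for $i\le d-1$,
\[
\xi_i(y)=\xi_i(z)+U_i(z-y)\in d\kappa M_z\subset\tfrac1{2d}M_y .
\]
For fixed $U_i$ and $X_i$, the map $z\mapsto y(z)$ is a homothety of ratio $1+\sum U_i\ge1$. After this change of variables, the expectation in \eqref{two} is at most $2^d\int_{K\setminus S}m\,\bar\beta^{d-1}$. By Step 2 this is $\lesssim\cL$.

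Finally, $m$ and $g$ are bounded, so the three steps and Lemma~\ref{le:far} give
\[
\int_K\sigma m g^{d-1}\lesssim|S\setminus S_0|+\int_{K\setminus S}m\,\bar\beta^{d-1}+\int_K\rho\,\beta^{d-1}\lesssim\cL .\qedhere
\]
\end{proof}

Since $B(0,r_0)\subset K$, we have $h\ge s$ on $(1-s/r_0)K$ for $s<r_0$. Consequently
\begin{equation}\label{layer}
|\{h\le s\}|\lesssim s\qquad\text{for all }s>0 .
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}]
Assume $\cW>0$, and let $0<s\le1$. If $g(z)\le s$, then $h(z)\le s$ and $m(z)\le s$. Using the latter inside the logarithm improves it to $m(z)\le s/\log(e/s)$. By \eqref{layer},
\[
\int_{\{g\le s\}}\sigma m\lesssim\frac{s^2}{\log(e/s)} .
\]
Put $\ell=\log(e/\cW)\ge1$ and $s=c_1\sqrt{\cW\ell}$ with $c_1\le1$. Then $s\le1$ and $\log(e/s)\ge(\ell-\log\ell)/2\ge\ell/4$. So the integral above is at most $Cc_1^2\cW$. For a small $c_1=c_1(d)$, Proposition~\ref{pr:sigma} gives $\int_{\{g>s\}}\sigma m\gtrsim\cW$, and then
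\[
\cL\gtrsim s^{d-1}\int_{\{g>s\}}\sigma m\gtrsim\cW\,(\cW\ell)^{(d-1)/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the inequality in Theorem~\ref{th:stab}]
Assume $\cA>0$. By Lemma~\ref{le:cap} and Theorem~\ref{th:BL}, $|\{m\le t\}|\lesssim t^{2/(d+1)}$. Together with \eqref{layer}, this shows that the set
\[
G_s=\{z\in\mathring K:h(z)>s,\ m(z)>s^{(d+1)/2}\}
\]
satisfies $|K\setminus G_s|\lesssim s$. Take $s=c_1\cA$ with a small $c_1=c_1(d)$. Since $\sigma$ is bounded, Proposition~\ref{pr:sigma} gives $\int_{G_s}\sigma\gtrsim\cA$, and then
\[
\cL\gtrsim s^{(d+1)/2}\,s^{d-1}\int_{G_s}\sigma\gtrsim\cA^{(3d+1)/2}.\qedhere
\]
\end{proof}

\subsection*{A.6\quad The examples}

As explained in Section~\ref{sec:ex}, Propositions~\ref{pr:hole} and~\ref{pr:dents} give the optimality statements in Theorems~\ref{th:main} and~\ref{th:stab}. All the sets below have $|S|\asymp1$.

\begin{proof}[Proof of \eqref{corner}]
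The halfspace $\{\sum x_i\le2d\eps\}$ shows that $\HD\lesssim\eps^d$ in the hole. So $\cW\lesssim\eps^{2d}$ by \eqref{easy}. Let $\eps\le1/20$ and $y\in(\eps,1.1\eps)^d$. If $X_i\in[0.9,1]^d$ and $U_i\in[\eps/(2k),\eps/k]$ for all $1\le i\le k$, then $y-\sum\xi_i(y)\in[0,0.7\eps]^d\subset S$. Thus $q_k(y)\gtrsim\eps^k$, and \eqref{dens} gives the second bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:hole}]
The midpoint and $Z_d$ have bounded densities, so $\cW,\cL\lesssim t^d$. Let $y$ be in the hole. Clearly $|S\cap(2y-S)|\ge c$, so $\cW\gtrsim t^d$. If $X_i\in[1/2,1]^d$ and $U_i\in[1/(4d),1/(2d)]$ for all $1\le i\le d$, then $y-\sum\xi_i(y)\in[-1,-t]^d\subset S$. So $q_d(y)\ge c$ and $\cL\gtrsim t^d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:dents}]
Write $S=S_{r,\eps}$. A point of the unit ball with $s_j<0$ has $\|\pi_jx\|<r$, hence $\psi_j<\eps$. So $s_j\ge0$ on $\co(S)$, and $\co(S)\setminus S$ is covered by the cones
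\[
D_j=\{s_j\ge0,\ \psi_j<\eps\}\subset Q_j=\{0\le s_j\le\eps,\ \|\pi_jx\|\le r\}\subset B(0,1).
\]
Their total volume is of order $n\eps r^{d-1}\asymp\eps$, which gives $\cA\lesssim\eps$. The points of the unit ball with $s_j\le\eps$ lie in $B(u_j,2r)$. Hence the cylinders $Q_j$ are disjoint and $Q_j\setminus D_j\subset S$.

We now drop the index $j$. On $S$ we have $\|\pi x\|^2\le r^2+2s(x)$. So $s(X)$ takes values in $[0,2]$, with density at $t$ at most
\begin{equation}\label{sdens}
C\big(r^{d-1}+t^{(d-1)/2}\big).
\end{equation}
Since $\eps\le r^2$, this gives $\Pp(s(X)\le6\eps)\lesssim\eps r^{d-1}$. In particular $\HD\lesssim\eps r^{d-1}$ on $D$, and \eqref{easy} yields $\cW\lesssim\eps^2r^{d-1}$.

For the reverse bounds consider
\[
P=\Big\{y:\|\pi y\|\le\frac r{16},\ \frac\eps2\le s(y)\le\frac{3\eps}4\Big\},\qquad
P'=\Big\{w:\frac{13r}{16}\le\|\pi w\|\le\frac{15r}{16},\ |\langle w,u\rangle|\le\frac\eps4\Big\}.
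\]
Both have volume of order $\eps r^{d-1}$. For $y\in P$ and $w\in P'$ we have $y\in D$ and $y\pm w\in Q\setminus D\subset S$. Summing over the dents gives $\cW\gtrsim n(\eps r^{d-1})^2\asymp\eps^2r^{d-1}$. If $K'$ is convex, one of the three points $y,y\pm w$ lies in $S\triangle K'$. Hence $|P||P'|\le3|P'|\,|(S\triangle K')\cap Q|$. Summing over the dents gives $\cA\gtrsim\eps$.

It remains to bound $\cL$. Let $y\in D$ and suppose $x_0=y-\sum_{i=1}^dU_i(X_i-y)\in S$. From $s(x_0)\ge0$, $s(X_i)\ge0$ and $s(y)\le\eps$ we get
\begin{equation}\label{all}
U_i\,s(X_i)\le(d+1)\eps\qquad\text{for every }i .
\end{equation}
By the triangle inequality,
\[
\psi(y)<\eps\le\psi(x_0)\le\psi(y)+\sum_{i=1}^dU_i\Big(\psi(y)-s(X_i)+\frac\eps r\|\pi X_i\|\Big).
\]
So some term of the sum is positive. For that index, using $\eps/r\le\sqrt\eps$,
\[
s(X_i)<\eps+\frac\eps r\Big(r+\sqrt{2s(X_i)}\Big)\le2\eps+\sqrt{2\eps\,s(X_i)}\le3\eps+\frac{s(X_i)}2,
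\]
that is, $s(X_i)<6\eps$. Applying \eqref{all} to the other $d-1$ indices, we obtain
\[
q_d(y)\le d\;\Pp\big(s(X_1)\le6\eps\big)\;\Pp\big(U_1s(X_1)\le(d+1)\eps\big)^{d-1}.
\]
By \eqref{sdens}, and since $d\ge2$,
\[
\Pp\big(U_1s(X_1)\le(d+1)\eps\big)\lesssim\int_0^2\min\Big(1,\frac\eps t\Big)\big(r^{d-1}+t^{(d-1)/2}\big)\,dt\lesssim\eps\big(1+r^{d-1}\log(1/\eps)\big).
\]
Integrating over the cones, whose total volume is of order $\eps$, and using \eqref{dens} gives the stated bound.
\end{proof}

\end{document}
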